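# A Short Proof of the Rounds vs Queries Trade-off for Noisy OR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goyal and Saks proved that computing the OR of $n$ bits in $r$ rounds of noisy queries takes $\Omega(n\log^{(r)} n)$ queries, so that a linear number of queries forces $\Omega(\log^* n)$ rounds. We give a one-page proof of this theorem, with a better constant and for a wider range of $r$. The proof uses no round elimination and no concentration bounds. It attaches a discounted cost to each variable, and then applies Markov's inequality once and the Cauchy–Schwarz inequality once.

## 1 Introduction

An algorithm whose observations are unreliable has to repeat them, and it saves work if it can wait to see which ones are worth repeating. The value of such waiting has been measured for decision trees [4, 10, 7, 8], selection problems [1, 2] and multi-armed bandits [11, 5]. This paper concerns the most basic example, the OR function.

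### 1.1 Noisy Boolean Decision Trees

In the random noise model, a query to an input bit returns the wrong value with probability $\varepsilon\in(0,1/2)$, independently of all other queries. A parallel decision tree submits its queries in batches, called rounds, and sees the answers at the end of each round. Feige et al [4] computed OR in this model with $O(n)$ queries in $O(\log n)$ rounds. Newman [10] brought the number of rounds down to $O(\log^* n)$ and asked whether a constant number suffices. Goyal and Saks showed that it does not.

THEOREM 1.1. (Goyal and Saks [7]) *Let $n\ge n_0(\varepsilon)$ and $r\le(\log^*_{1/\varepsilon}n)/2$. Every randomized parallel noisy decision tree for the OR of $n$ bits whose query complexity is at most $10^{-3}\,n\log^{(r)}_{1/\varepsilon}n$ uses at least $r$ rounds. In particular, for each constant $c$, query complexity at most $cn$ forces $\Omega(\log^*_{1/\varepsilon}n)$ rounds.*

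Here queries are counted in expectation and rounds in the worst case. We prove the following slightly stronger statement.

THEOREM 1.2. *Suppose that $\ell=\log^{(r)}_{1/\varepsilon}n\ge4$. Consider a randomized parallel noisy decision tree with at most $r$ rounds that outputs OR correctly, with probability at least $2/3$, on each $n$-bit input with at most one 1. Its expected number of queries on the all-zero input exceeds $n\ell/100$.*

The hypothesis $\ell\ge 4$ holds for every $r\le\log^*_{1/\varepsilon}n-3$. As noted in [7], a lower bound for random noise also applies to the adversarial noise models.

The idea is to give a query to $x_i$ the price $\varepsilon^k$, where $k$ is the number of times $x_i$ was queried in earlier rounds. Planting a 1 at position $i$ makes those $k$ answers at most $\varepsilon^{-k}$ times more likely, and the price cancels this factor. So the expected total price paid for a randomly planted 1 is at most the average number of queries per variable on the all-zero input. At a small total price, the number of queries to a variable can grow by only one exponentiation per round. After $r$ rounds, the planted 1 has therefore been queried too few times to stand out among $n$ variables.

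### 1.2 Earlier Proofs

The proof in [7] passes to an auxiliary "Which half?" problem and removes one round at a time. After each round an oracle discards the heavily queried variables, equalizes the query counts of the others, keeps those whose answers look like the answers for the 1, and rebalances the two halves. Chernoff bounds control what survives, and three parameter sequences keep the accumulated error small. A journal version appeared as [8]. Agarwal et al [1] proved a related bound for finding the most biased coin, also by round elimination. Cohen-Addad, Mallmann-Trenn and Mathieu [2] obtained the trade-off for MAX with adversarially chosen wrong answers, up to an additive constant in the number of rounds.

Our argument never modifies the tree or the problem. It has one bad event for the whole execution, so no error accumulates over the rounds. Randomization and expected query counts need no separate treatment. This comparison is with the proof in [7]; we have not made a line-by-line comparison with [8] or [2].

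Several ingredients are borrowed. The source of the tower, namely that a 0 can imitate a 1 for $k$ queries with probability at least $\varepsilon^k$, is the same as in [7]. Comparing an input with its neighbors through likelihood ratios is standard in noisy computation [4, 3, 6]. Lower bounds for batched bandits [11, 5] exploit the fact that a batch depends only on earlier batches. The truncated second moment of an averaged likelihood ratio is a classical tool in sparse detection [9]. That the special variable itself must be sampled about $\log n$ times is known in best-arm identification [12]. The device that we have not seen elsewhere is the discounted cost, which takes the place of round elimination.

Section 2 fixes the model and the notation. Section 3 proves the discounted cost lemma, and section 4 derives both theorems. Section 5 raises two questions.

## 2 Preliminaries

Put $b=1/\varepsilon>2$. All logarithms are to base $b$. We write $\log^{(r)}$ for the $r$-fold iterated logarithm, and $\log^* n$ for the least $s\ge0$ with $\log^{(s)}n\le1$.

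In a *parallel noisy decision tree*, every internal node holds a multiset of variables to be queried and has a child for each possible list of answers. Every leaf holds an output bit. A randomized tree first tosses coins to select such a tree. It has *at most $r$ rounds* if the selected tree always has depth at most $r$. By adding empty rounds we may assume that every execution has exactly $r$ rounds. The tree *computes* a function if it is correct with probability at least $2/3$ on every input. Its *query complexity* is the maximum over inputs of the expected number of queries.

We write $\mathbb E_x$ for expectation over the coins and the noise on input $x$. The subscript $0$ stands for the all-zero input, and the subscript $i$ for the unit vector $e_i$.

The *history* $H_t$ consists of the coins and the answers received in the first $t$ rounds. It determines the queries of round $t+1$, and $H_r$ determines the output. For each variable $x_i$, define the following:

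- $m_{i,t}$ is the number of queries to $x_i$ in round $t$.
- $N_{i,t}=m_{i,1}+\dots+m_{i,t}$, with $N_{i,0}=0$.
- $L_{i,t}$ is the product, over these $N_{i,t}$ queries, of $\frac{1-\varepsilon}{\varepsilon}$ for each answer 1 and $\frac{\varepsilon}{1-\varepsilon}$ for each answer 0.

Every factor is at most $b$, so

$$L_{i,t}\le b^{N_{i,t}}.\tag{1}$$

LEMMA 2.1. *For every input $x$ and every nonnegative function $F$ of $H_t$,*

$$\mathbb E_x[F]=\mathbb E_0\Big[F\prod_{i:\,x_i=1}L_{i,t}\Big].$$

*Proof.* Fix the coins. The probability of reaching a given node at depth $t$ is a product with a factor $1-\varepsilon$ for each correct answer on the way and a factor $\varepsilon$ for each wrong one. Changing $x_i$ from 0 to 1 multiplies this product by $L_{i,t}$. Multiply by $F$, sum over the nodes, and average over the coins. ∎

## 3 The discounted cost lemma

The *discounted cost* of $x_i$ in an execution is

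$$W_i=\sum_{t=1}^{r}m_{i,t}\,b^{-N_{i,t-1}}.$$

The lemma says that this cost is small on average even when $x_i=1$, and that a small cost buys little evidence that $x_i=1$.

LEMMA 3.1. (Discounted cost) *Let $\ell=\log^{(r)}n\ge4$. For every $i$:*

*(a) $\mathbb E_i[W_i]\le\mathbb E_0[N_{i,r}]$.*

*(b) In every execution with $W_i\le\ell/2$, we have $L_{i,r}\le n/4$.*

*Proof.* (a) Both $m_{i,t}$ and $N_{i,t-1}$ are functions of $H_{t-1}$. By lemma 2.1 and (1),

$$\mathbb E_i\big[m_{i,t}\,b^{-N_{i,t-1}}\big]=\mathbb E_0\big[m_{i,t}\,b^{-N_{i,t-1}}L_{i,t-1}\big]\le\mathbb E_0[m_{i,t}].$$

Now sum over $t$.

(b) Let $a_0=\ell$ and $a_t=b^{a_{t-1}}$, so that $a_r=n$. For $t\ge1$ we have $a_t\ge2^\ell\ge\ell^2$. We show by induction that $b^{N_{i,t}}\le a_t/\ell$. For $t=0$ both sides equal 1. For $t\ge1$, each query to $x_i$ in the first $t$ rounds contributes at least $b^{-N_{i,t-1}}$ to $W_i$. Hence

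$$N_{i,t}\le W_i\,b^{N_{i,t-1}}\le\frac\ell2\cdot\frac{a_{t-1}}{\ell}=\frac{a_{t-1}}2,$$

and so $b^{N_{i,t}}\le\sqrt{a_t}\le a_t/\ell$. Taking $t=r$ and using (1) gives $L_{i,r}\le n/\ell\le n/4$. ∎

## 4 Proof of the main theorem

*Proof of theorem 1.2.* Let $A\in\{0,1\}$ be the output, and let $Q=\sum_i\mathbb E_0[N_{i,r}]$ be the expected number of queries on the all-zero input. Write $L_i=L_{i,r}$, let $G_i$ be the indicator of the event $W_i\le\ell/2$, and set

$$Z=\frac1n\sum_{i=1}^nG_iL_i .$$

We bound $\mathbb E_0[AZ]$ from both sides. By lemma 2.1, Markov's inequality and lemma 3.1(a),

$$\mathbb E_0[AZ]=\frac1n\sum_i\mathbb E_i[AG_i]\ \ge\ \frac1n\sum_i\Big(\frac23-\frac{\mathbb E_i[W_i]}{\ell/2}\Big)\ \ge\ \frac23-\frac{2Q}{n\ell}.\tag{2}$$

Lemma 2.1 with $F=1$, applied to the inputs $e_i$ and $e_i+e_j$, gives $\mathbb E_0[L_i]=1$ and $\mathbb E_0[L_iL_j]=1$ for $i\ne j$. Lemma 3.1(b) gives $G_iL_i^2\le(n/4)L_i$. Therefore

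$$\mathbb E_0[Z^2]\le\frac1{n^2}\Big(\sum_{i\ne j}\mathbb E_0[L_iL_j]+\frac n4\sum_i\mathbb E_0[L_i]\Big)\le\frac54 .$$

Since $\mathbb E_0[A^2]=\mathbb E_0[A]\le1/3$, the Cauchy–Schwarz inequality yields

$$\mathbb E_0[AZ]\le\sqrt{5/12}<0.646<\frac23-\frac1{50}.\tag{3}$$

Comparing (2) and (3) gives $Q>n\ell/100$. ∎

*Proof of theorem 1.1.* Let $s=\log^*n$. If $r\le s-3$, then $\log^{(r+2)}n>1$, so $\log^{(r)}n>b^b>4$ and theorem 1.2 applies. Choose $n_0$ with $\log^*n_0\ge6$. For $n\ge n_0$, every $r\le s/2$ satisfies $r\le s-3$. So a tree for OR with query complexity at most $10^{-3}\,n\log^{(r)}n$ has more than $r$ rounds.

For the last assertion, take a tree for OR with $R$ rounds and query complexity at most $cn$. If $R\le s-3$, theorem 1.2 gives $\log^{(R)}n<100c$, and hence $s\le R+\log^*(100c)$. In all cases, then,

$$R\ge\log^*n-\max\{2,\ \log^*(100c)\}.\qquad∎$$

REMARK 4.1. *The noise entered the proof only through (1) and lemma 2.1. Suppose instead that each query to $x_i$ returns an independent sample from a distribution $\mu_{x_i}$ on a finite set, where $\mu_1\le b\,\mu_0$ for some $b\ge2$. Define $L_{i,t}$ as the product of $\mu_1(y)/\mu_0(y)$ over the answers $y$ about $x_i$. Both facts remain true, and so does theorem 1.2, with logarithms to base $b$.*

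## 5 Further Work

Inequality (1) treats every answer as the strongest possible evidence for a 1, which is wasteful when $\varepsilon$ is close to $1/2$. Can a finer discount give the optimal leading constant, as a function of $\varepsilon$, with an equally short proof?

Goyal and Saks [7] asked for the trade-off between rounds and queries for an arbitrary boolean function. Our argument uses correctness only at one input and its neighbors. It would be interesting to find a discounted cost that reflects more of the structure of the function.
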